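\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\K{{\mathcal K}}
\def\W{{\mathcal W}}
\def\e{{\mathbf e}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\hf{\tfrac12}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Kummer matrices and the block Dyson chain]{KUMMER MATRICES AND PAINLEV\'E III AT THE CENTRE OF THE SPECTRUM OF THE BLOCK DYSON CHAIN}
\author{Claude}
\date{Autonomous unpublished manuscript}

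\begin{abstract}
We use the HV property of Kummer and Wishart matrices to compute the density of states of an infinite block tridiagonal matrix with zero diagonal and independent $N\times N$ Ginibre (or induced Ginibre) blocks, real or complex. Then we find its limit at the centre of the spectrum as $N\to\infty$. For normalized Ginibre blocks the energy scale is $N^{-2}$, and the limit is expressed by the Painlev\'e III transcendent of the two-dimensional Ising model. It depends on the parity of $N$, and in the complex case the two limiting Cauchy transforms are reciprocal up to sign. Alternating induced Ginibre blocks give the McCoy--Tracy--Wu solutions which join these two cases.
\end{abstract}

\maketitle

\section{Introduction}

We apply an independence property of random matrices to a spectral problem which free probability cannot resolve.

Hamza and Vallois, \cite{HV}, observed that if $X$ and $Y$ are independent Kummer and Gamma variables with matching parameters, then $U=Y/(1+X)$ and $V=X(1+U)$ are again independent, Kummer and Gamma. This is the \textbf{HV property}. Its matrix version was proved in \cite{KP}. Piliszek, \cite{Pil}, let all parameters grow proportionally to the size $N$ of the matrices, and obtained the free--Kummer law and the free HV property.

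The map $X\mapsto Y/(1+X)$ is also the Schur complement recursion of a tridiagonal matrix with zero diagonal. Its matrix version plays the same role for
\begin{equation}\label{J}
J=\begin{pmatrix}0&G_1&&\\ G_1^*&0&G_2&\\ &G_2^*&0&\ddots\\ &&\ddots&\ddots\end{pmatrix},
\end{equation}
where $G_1,G_2,\ldots$ are independent $N\times N$ Ginibre matrices. We call $J$ the \emph{block Dyson chain}. It is a Gaussian band matrix with chiral symmetry. As $N\to\infty$, the density of states of $J/\sqrt{2N}$ tends to the semicircle law. This limit hides a singularity at zero, which has a long history:
\begin{itemize}
\item For $N=1$ Dyson, \cite{Dy}, solved the model and found that the density diverges like $|E|^{-1}|\log|E||^{-3}$. The role of the Kummer law in his solution is explained in \cite{Fo}. The integrated form of the singularity was proved for general entries in \cite{KV}.
\item For a fixed number $N$ of weakly disordered channels, Brouwer, Mudry and Furusaki, \cite{BMF}, found that this singularity survives only for odd $N$. For even $N$ the density behaves like $|\log|E||$ in the real case and like $|E\log|E||$ in the complex case. See also \cite{TBFM,SMG}. Grabsch and Texier, \cite{GT}, gave a determinantal formula for a continuous Dirac model with $N$ channels.
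\item If the number of blocks is fixed and $N\to\infty$, one obtains the Bessel density of a single chiral matrix, \cite{BHZ}. Long wires with many channels were studied by Altland and Merkt, \cite{AM}, by means of a supersymmetric sigma model.
\end{itemize}
Recently Fyodorov and Le Doussal, \cite{FL}, and Fyodorov, \cite{Fy}, solved the multichannel Schr\"odinger operator with white noise potential. That operator is not chiral, and its spectral edge leads to Painlev\'e~I.

Our aim is to find the whole function which joins the singularity at zero with the flat top of the semicircle. We take the chain infinite first and then let $N\to\infty$. The crossover takes place at energies of order $N^{-2}$. Heuristically, this is the level spacing in one localization volume, where expansions around the free limit break down. We are not aware of an earlier closed formula for this function.

Here is the answer for complex Ginibre blocks. Let $K_r$ be the operator on $L^2(0,\infty)$ with kernel
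\begin{equation}\label{K}
K_r(x,y)=\frac{\exp\{-\frac r4\,(x+x^{-1}+y+y^{-1})\}}{x+y},
\end{equation}
and let $\mathcal G_N$ be the Cauchy transform of the density of states of $J/\sqrt{2N}$. Then for every $r>0$
\begin{equation}\label{intro}
i\,\mathcal G_N\Big(\frac{i\,r^2}{32N^2}\Big)\longrightarrow\left(\frac{\det(1+K_r/\pi)}{\det(1-K_r/\pi)}\right)^{\pm2},
\end{equation}
with the sign $+$ along odd $N$ and $-$ along even $N$. The quotient in \eqref{intro} is the Painlev\'e III function which describes the spin correlations of the near-critical Ising model, \cite{WMTB}.

In Section \ref{s3} we express the density of states, for every $N$, by the normalizing constant of the matrix--Kummer law. In Section \ref{s4} we find the asymptotics of this constant. The main result is Theorem \ref{main} in Section \ref{s5}. It covers real and complex blocks, allows both shape parameters of the Kummer law to vary, and gives locally uniform convergence of the densities away from zero. Proofs are collected in Sections \ref{p3}--\ref{p5}.

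\section{Preliminaries}

\subsection{Kummer and Wishart matrices}
We put $\beta=1$ for real and $\beta=2$ for complex matrices, and write $\e$ for the identity. The measure $\nu(dx)=(\det x)^{-1-\beta(N-1)/2}dx$ on positive definite $N\times N$ matrices is invariant under $x\mapsto gxg^*$. For $a,b>N-1$ and $c>0$ the Wishart and Kummer laws are
\begin{align*}
\W_N(a,c)(dx)&\propto(\det x)^{\beta a/2}\,e^{-\frac{\beta c}2\tr x}\,\nu(dx),\\
\K_N(a,b,c)(dx)&=Z^{-1}\det(\e+x)^{-\beta b/2}\;\W_N(a,c)(dx).
\end{align*}
The second line defines the constant $Z=Z_\beta(N,a,b;c)$. Our parametrization differs from that of \cite{KP,Pil} by a linear change.

Let $X\sim\K_N(a,b,c)$ and $Y\sim\W_N(b,c)$ be independent, and let $U=(\e+X)^{-1/2}Y(\e+X)^{-1/2}$. By the invariance of $\nu$, the density of $(X,U)$ with respect to $\nu\otimes\nu$ is proportional to
\[
(\det x)^{\beta a/2}(\det u)^{\beta b/2}\exp\{-\tfrac{\beta c}{2}\tr(x+u+xu)\}.
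\]
Integrating it we get the part of the HV property, \cite{KP}, that we need:
\begin{equation}\label{HV}
U\sim\K_N(b,a,c),\qquad Z=\E\exp\Big\{-\frac{\beta}{2c}\tr(Y_aY_b)\Big\}.
\end{equation}
Here $Y_a\sim\W_N(a,1)$ and $Y_b\sim\W_N(b,1)$ are independent. In particular $Z$ is symmetric in $a$ and $b$.

\subsection{The block Dyson chain}
Fix $a,b>N-1$. Put $a_j=b$ for odd $j$ and $a_j=a$ for even $j$. Let $G_j$ be independent $N\times N$ matrices with densities proportional to
\[
|\det g|^{\beta(a_j-N)}\exp\{-\tfrac\beta2\tr gg^*\}.
\]
These are the induced Ginibre matrices, and $G_jG_j^*\sim\W_N(a_j,1)$. For $a=b=N$ their entries are independent standard Gaussian variables.

Let $J_L$ be the corner of \eqref{J} consisting of $L\times L$ blocks. By the law of large numbers, the moments of its empirical spectral distribution converge as $L\to\infty$, almost surely and in mean. The limit of the moment of order $2k$ is at most $4^k\max_j\E\|G_j\|^{2k}\le(Ck)^k$, so Carleman's condition holds. The limiting probability measure $\mu$ is symmetric. It is called the \emph{density of states}, and we write $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$.

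\subsection{The McCoy--Tracy--Wu functions}
For $\re r>0$ the operator \eqref{K} has trace norm $\mathrm K_0(\re r)$ and trace $\mathrm K_0(r)$, where $\mathrm K_0$ is the modified Bessel function. The operator with kernel $(x+y)^{-1}$ has norm $\pi$, so $\|K_r\|\le\pi e^{-\re r}$. Hence for $0\le\theta\le\hf$ the function
\begin{equation}\label{phi}
\phi_\theta(r)=2\log\frac{\det(1+\lambda K_r)}{\det(1-\lambda K_r)}=4\sum_{j\ \mathrm{odd}}\frac{\lambda^j}{j}\tr K_r^j,
\qquad\lambda=-\frac{\cos2\pi\theta}{\pi},
\end{equation}
is holomorphic in $\re r>0$. Moreover $\phi_{1/2-\theta}=-\phi_\theta$ and
\begin{equation}\label{large}
\phi_\theta(r)=4\lambda\,\mathrm K_0(r)+O(e^{-3\re r}),\qquad\re r\to\infty.
\end{equation}

\begin{proposition}[\cite{MTW}; see \cite{Wi} for the form \eqref{phi}]\label{mtw}
For $0\le\theta\le\hf$ the function $\phi=\phi_\theta$ satisfies
\begin{equation}\label{sg}
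\phi''+\frac1r\,\phi'=\sinh\phi\quad\text{on }(0,\infty),\qquad\lim_{r\to0}\frac{\phi(r)}{\log r}=2-8\theta.
\end{equation}
\end{proposition}

Note that $2-8\theta=-\frac4\pi\arcsin(\pi\lambda)$. Written for $e^{\phi/2}$, equation \eqref{sg} is a Painlev\'e III equation. The Ising model corresponds to $\lambda=\pm1/\pi$.

\section{The density of states and the Kummer distribution}\label{s3}

We use the parameters
\[
p=\frac{N+a-b}2,\qquad q=\frac{N-a+b}2,\qquad\ell=\frac{a+b-N}2,\qquad\varkappa=pq+p\ell+q\ell .
\]
Thus $N=p+q$, $a=p+\ell$ and $b=q+\ell$. The derivative $\partial_\ell$ at fixed $p,q$ equals $\partial_a+\partial_b$. We write $\delta=c\,\partial_c$ and define
\begin{equation}\label{hn}
h=h_\beta(N,a,b;c)=\frac2\beta\,\delta\log Z-\varkappa,\qquad n=N\int\frac{c}{c+x^2}\,\mu(dx).
\end{equation}
The function $n$ is holomorphic in $|\arg c|<\pi$. Since $\mu$ is symmetric, $n=NzG_\mu(z)$ for $c=-z^2$.

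\begin{theorem}\label{exact}
Let $\beta\in\{1,2\}$, $N\ge1$, $a,b>N-1$ and $c>0$. If $X\sim\K_N(a,b,c)$ and $U\sim\K_N(b,a,c)$, then
\[
N\int\log\Big(1+\frac{x^2}c\Big)\mu(dx)=\E\log\det(\e+X)+\E\log\det(\e+U)=-\frac2\beta\,\partial_\ell\log Z.
\]
Consequently $n=-\partial_\ell h$.
\end{theorem}

In the complex case $Z$ is a Wronskian. Formulas of this type are familiar from the theory of Painlev\'e V, cf.\ \cite{FW}. We derive ours from \eqref{HV}.

\begin{lemma}\label{wron}
Fix $A,B>0$. Let $Z_N=Z_2(N,a,b;c)$ with $a=A+N-1$ and $b=B+N-1$. Then
\[
Z_N=C_N\,c^{N(N-1)/2}\det\big(\delta^{i+j}f\big)_{0\le i,j<N},\qquad f(c)=Z_1=c^A\,\Psi(A,A-B+1;c),
\]
where $\Psi$ is Tricomi's confluent hypergeometric function and $C_N$ does not depend on $c$. For $N\ge2$,
\begin{equation}\label{toda}
-\delta^2\log Z_N=\frac{Nab}{c}\,\frac{Z_{N+1}Z_{N-1}}{Z_N^2}.
\end{equation}
\end{lemma}

The real case is tied to the complex one by a Riccati equation. The inequality below will tell us which of its solutions survives in the limit.

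\begin{lemma}\label{ric}
Let $N\ge2$ and $a,b>N-1$. Put
\[
h=h_1(N,a,b;c),\qquad\tilde h=h_2(N-1,a-1,b-1;c),\qquad h^+=h_2(N-1,a,b-1;c),
\]
and $u=h-\tilde h-\frac14$. Then for all $c>0$ we have $h<h^+$ and
\begin{equation}\label{riceq}
2\,\delta u+u^2=\tilde h-3\,\delta\tilde h+c\,\big(p+q+\ell-\hf+u\big).
\end{equation}
\end{lemma}

\section{Asymptotics of the normalizing constant}\label{s4}

\begin{definition}
Let $0\le\theta\le\hf$. A sequence of parameters $(N,a,b)$ is \emph{$\theta$-admissible} if
\[
a,b\ge N,\qquad p\to\infty,\qquad q\to\infty,\qquad\dist(p,\Z)\to\theta.
\]
\end{definition}

Then also $\ell\ge N/2\to\infty$. For $a=b=N$ we get $\theta=0$ along even $N$ and $\theta=\hf$ along odd $N$. We keep
\[
t=pq\ell\,c
\]
fixed, and note that $\delta=t\,\partial_t$. For $a=b=N$ this means that $c$ is of order $N^{-3}$, whereas the free--Kummer limit requires $c$ of order $N$. Functions of complex $t$ are always regarded as functions of $\log t$. We denote Euler's constant by $\gamma$.

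\begin{proposition}\label{conv}
There is a function $\tau(t,\theta)$, holomorphic for $\log t\in\C$ and $\theta$ near $[0,\hf]$, with the following properties.

\emph{(a)} Along every $\theta$-admissible sequence $Z_2(N,a,b;c)=C\,c^{\varkappa}\,\tau_N(t;p,q,\ell)$, where $C$ does not depend on $c$ and $\tau_N$ is entire in $\log t$. Locally uniformly in $\log t\in\C$,
\[
\tau_N\to\tau(\cdot,\theta),\qquad\ell\,\partial_\ell\tau_N\to0,
\]
where the derivative is taken at fixed $t,p,q$.

\emph{(b)} As $t\to0$ with bounded argument,
\begin{align*}
\tau(t,\theta)&=\Gamma(1-2\theta)\Gamma(1+2\theta)\,t^{\theta^2}\Big(1-\frac{\Gamma(2\theta)^2}{\Gamma(2-2\theta)^2}\,t^{1-2\theta}+O(t)\Big),\qquad0<\theta<\hf,\\
\tau(t,0)&=1+O(t^{1/2}),\qquad\tau(t,\hf)=-t^{1/4}\big(\log t+4\gamma+O(t^{1/2})\big).
\end{align*}
\end{proposition}

The series which defines $\tau$ in the proof is a Painlev\'e III series of the kind discovered in \cite{GIL} and written by means of Cauchy determinants in \cite{GL}. We do not use the results of those papers, since \eqref{toda} identifies the limit directly.

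\begin{theorem}\label{ident}
For $0\le\theta\le\hf$ the function $\tau(\cdot,\theta)$ has no zeros in $|\arg t|<2\pi$, and there
\[
R(t):=-\delta^2\log\tau(t,\theta)=t^{1/2}\exp\phi_\theta\big(8t^{1/4}\big).
\]
If $\beta=2$, then along every $\theta$-admissible sequence the analytic continuations of $h$ and $\ell n$ converge to $\delta\log\tau(\cdot,\theta)$ and $R$, respectively, locally uniformly in $|\arg t|<2\pi$.
\end{theorem}

\section{The centre of the spectrum}\label{s5}

\subsection{The limit theorem}
For $\re r>0$ and real $s\ne0$ let
\begin{gather*}
M_{2,\theta}(r)=e^{\phi_\theta(r)},\qquad
M_{1,\theta}(r)=e^{\phi_\theta(r)}+e^{\phi_\theta(r)/2}\Big(\phi_\theta'(r)+\frac2r\Big),\\
D_{\beta,\theta}(s)=\re M_{\beta,\theta}\big(8e^{-i\pi/4}|s|^{1/2}\big).
\end{gather*}
The units of energy and of density are
\[
\eps=\frac1{\sqrt{pq\ell}},\qquad\varrho_0=\frac1{\pi N}\sqrt{\frac{pq}{\ell}}.
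\]

\begin{theorem}\label{main}
Let $\beta\in\{1,2\}$ and $0\le\theta\le\hf$. Let $\mu$ be the density of states of the block Dyson chain with parameters $(N,a,b)$. Along every $\theta$-admissible sequence the following hold.
\begin{enumerate}
\item Locally uniformly in $\im z>0$,
\[
\frac{i}{\pi\varrho_0}\,G_\mu(\eps z)\longrightarrow M_{\beta,\theta}\big(8\sqrt{-iz}\,\big).
\]
\item If $I\subset\R\setminus\{0\}$ is a compact interval, then for large $N$ the measure $\mu$ has an analytic density $\varrho$ on $\eps I$, and $\varrho(\eps s)/\varrho_0\to D_{\beta,\theta}(s)$ uniformly in $s\in I$.
\item For every $s>0$ we have $\mu([-\eps s,\eps s])/(\eps\varrho_0)\to\int_{-s}^sD_{\beta,\theta}(x)\,dx$.
\end{enumerate}
\end{theorem}

For $a=b=N$ we have $\eps/\sqrt{2N}=2/N^2$ and $\varrho_0\sqrt{2N}=1/\pi$. This gives the following special case.

\begin{corollary}
Let the blocks have independent standard Gaussian entries, real or complex. For $s\neq0$, the density of states of $J/\sqrt{2N}$ at the point $2s/N^2$ converges to $D_{\beta,0}(s)/\pi$ along even $N$ and to $D_{\beta,1/2}(s)/\pi$ along odd $N$. In the complex case \eqref{intro} holds.
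\end{corollary}

\subsection{The shape of the limit}

\begin{proposition}\label{shape}
For $0<\theta<\hf$ put $k_\theta=\Gamma(2\theta)/\Gamma(1-2\theta)$. As $s\downarrow0$, the function $D_{\beta,\theta}(s)$ is asymptotic to
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|ccc}
&\theta=0&0<\theta<\hf&\theta=\hf\\\hline
\beta=2&\quad4\pi s\,|\log s|\quad&k_\theta^2\,\sin(2\pi\theta)\,s^{1-4\theta}&\quad\dfrac{\pi}{4s\,|\log s|^3}\\
\beta=1&|\log s|&k_\theta\,(\hf-\theta)\cos(\pi\theta)\,s^{-2\theta}&\quad\dfrac{\pi}{2s\,|\log s|^3}
\end{array}
\]
As $s\to\infty$, with $r=8e^{-i\pi/4}\sqrt s$,
\begin{align*}
D_{2,\theta}(s)&=1-\frac4\pi\cos(2\pi\theta)\re\mathrm K_0(r)+O(e^{-2\re r}),\\
D_{1,\theta}(s)&=1+\frac1{4\sqrt{2s}}+O(e^{-\re r}).
\end{align*}
\end{proposition}

The first and the last column have the form found for fixed $N$ in \cite{BMF}. In the limit, Dyson's singularity occurs exactly when $\theta=\hf$, that is, when $N+a-b$ approaches the odd integers.

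\section{Concluding remarks}

The functions $D_{\beta,\theta}$ do not depend on how $a$ and $b$ grow with $N$. They are the same for Ginibre blocks and for $a,b\gg N$, when the blocks are close to multiples of orthogonal or unitary matrices. By Proposition \ref{shape}, their dependence on $\theta$ is smaller than any power of $s$ at large $s$. This agrees with the fact that the free limit does not feel the parity of $N$.

Our proof uses the exact law of the blocks. We expect the same functions for one-dimensional chiral band matrices with other entries and other variance profiles, but we have not proved this. We have not treated quaternion blocks either. It would also be interesting to have a direct probabilistic reason for the reciprocity in \eqref{intro}.

\section{Proofs of Sec. \ref{s3}}\label{p3}

\subsection{Proof of Theorem \ref{exact}}
\begin{proof}
Let $T=1-iJ_L/\sqrt c$. For a positive semidefinite matrix $X_1$, let $T'$ be obtained from $T$ by adding $X_1$ to the first diagonal block. Successive Schur complements give
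\[
\det T'=\prod_{j=1}^L\det(\e+X_j),\qquad X_{j+1}=c^{-1}G_j^*(\e+X_j)^{-1}G_j.
\]
The choice $X_1=0$ shows that $\det T>0$, so $\det T=\det(1+J_L^2/c)^{1/2}$. Elimination from the other end shows that the block $(T^{-1})_{11}$ is Hermitian and lies between $0$ and $\e$. Since $\det T'=\det T\cdot\det(\e+X_1(T^{-1})_{11})$, we get
\begin{equation}\label{bdry}
0\le\log\det T'-\log\det T\le\log\det(\e+X_1).
\end{equation}

Now take $X_1\sim\K_N(a,b,c)$, independent of the blocks. The matrix $X_2$ has the same eigenvalues as $(\e+X_1)^{-1/2}Y(\e+X_1)^{-1/2}$, where $Y=G_1G_1^*/c\sim\W_N(b,c)$. Its law is invariant under orthogonal (unitary) conjugation, because the law of $G_1$ is invariant under right multiplication by such matrices. By \eqref{HV}, $X_2\sim\K_N(b,a,c)$. By induction the laws of the $X_j$ alternate between these two.

We take expectations in \eqref{bdry}, divide by $L/2$ and let $L\to\infty$. This gives the first equality. By the definition of $Z$ we have $\E\log\det(\e+X)=-\frac2\beta\partial_b\log Z$. By its symmetry, $\E\log\det(\e+U)=-\frac2\beta\partial_a\log Z$. This gives the second equality. Applying $\delta$ we obtain $n-N=-\partial_\ell(h+\varkappa)$, and $\partial_\ell\varkappa=N$.
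\end{proof}

\subsection{Proof of Lemma \ref{wron}}
\begin{proof}
Let $\Delta$ denote the Vandermonde determinant. We condition in \eqref{HV} on the eigenvalues $x$ of $Y_a$ and $y$ of $Y_b$. By the Harish-Chandra--Itzykson--Zuber formula, the conditional expectation is a constant multiple of
\[
c^{N(N-1)/2}\,\frac{\det(e^{-x_iy_j/c})}{\Delta(x)\Delta(y)}.
\]
The density of $x$ is proportional to $\Delta(x)^2\prod x_i^{A-1}e^{-x_i}$, and similarly for $y$. Andr\'eief's identity, used twice, gives
\[
Z_N=C_N\,c^{N(N-1)/2}\det\big(\E\,\xi^i\eta^je^{-\xi\eta/c}\big)_{0\le i,j<N},
\]
where $\xi,\eta$ are independent Gamma variables with shapes $A,B$ and scale $1$. Integration by parts shows that the entry $(i,j)$ equals $(A-\delta)_i(B-\delta)_jf$, with Pochhammer symbols. Row and column operations give the first formula. The expression for $f$ is the integral representation of $\Psi$.

The Wronskians $W_N=\det(\delta^{i+j}f)$ satisfy Jacobi's identity $W_N\,\delta^2W_N-(\delta W_N)^2=W_{N+1}W_{N-1}$. This is \eqref{toda} up to a constant factor. By \eqref{HV}, $\log Z_N$ is a smooth function of $1/c\in[0,\infty)$, equal to $-Nab/c+O(c^{-2})$. This fixes the factor.
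\end{proof}

\subsection{Proof of Lemma \ref{ric}}
\begin{proof}
Let $X$ be a real $\K_N(a,b,c)$ matrix. Let $\tilde X$ and $X^+$ be complex matrices with the laws $\K_{N-1}(a-1,b-1,c)$ and $\K_{N-1}(a,b-1,c)$, independent of $X$. Put
\[
w(x)=x^{(a-N-1)/2}(1+x)^{-b/2}e^{-cx/2},\qquad\tilde w(x)=x(1+x)\,w(x)^2.
\]
The three eigenvalue densities are proportional to $|\Delta(x)|\prod w(x_i)$, $\Delta(x)^2\prod\tilde w(x_i)$ and $\Delta(x)^2\prod x_i\tilde w(x_i)$. Denote the expected traces by $m$, $\tilde m$, $m^+$. We differentiate the normalizing constants in $c$ and use $Na-\varkappa=p^2$ to get
\begin{equation}\label{means}
cm=p^2-h,\qquad c\tilde m=(p-\hf)^2-\tilde h,\qquad cm^+=p^2-h^+.
\end{equation}
Likewise $\Var\tr X=-2\partial_cm$ and $\Var\tr\tilde X=-\partial_c\tilde m$.

\textbf{Step 1.} We show that $\chi(x)=\E\det(x\e-X)$ is orthogonal in $L^2(\tilde w)$ to every polynomial $P$ of degree at most $N-2$. This is the mechanism which relates skew orthogonal and orthogonal polynomials, cf.\ \cite{AFNM}.

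The function $\Phi(x)=P(x)\,x(1+x)w(x)$ vanishes at $0$ and at $\infty$, and $\Phi'/w$ is a polynomial of degree at most $N$. Hence the determinant of the functions $w,xw,\ldots,x^Nw,\Phi'$ at any $N+2$ points is zero. We integrate it over increasing tuples and expand it along the column $\Phi'$. In each term we first integrate $\Phi'$ between the two neighbouring points. This yields
\[
\int_{0<y_1<\dots<y_{N+1}}\ \sum_{j=1}^{N+1}(-1)^j\,\Phi(y_j)\,\Delta(y)\prod_iw(y_i)\,dy=0.
\]
We have $\Delta(y)=(-1)^{N+1-j}\Delta\big((y_i)_{i\ne j}\big)\prod_{i\ne j}(y_j-y_i)$. So the left side is a nonzero multiple of $\int\Phi\,\chi\,w=\int P\chi\,\tilde w$.

\textbf{Step 2.} By Heine's formula, $\tilde\chi(x)=\E\det(x\e-\tilde X)$ and $\chi^+(x)=\E\det(x\e-X^+)$ are the monic orthogonal polynomials of degree $N-1$ for the weights $\tilde w$ and $x\tilde w$. The polynomial $\chi-x\chi^+$ has degree at most $N-1$. By Step 1 it is orthogonal in $L^2(\tilde w)$ to all polynomials of degree at most $N-2$. Thus
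\[
\chi-x\chi^+=(m^+-m)\,\tilde\chi .
\]
The numbers $\chi(0)$ and $\tilde\chi(0)$ have opposite signs. Therefore $m^+<m$, which by \eqref{means} means that $h<h^+$.

\textbf{Step 3.} Let $y_1,\ldots,y_{N-1}$ be the eigenvalues of $\tilde X$. The coefficient of $z^{-1}$ in the expansion of $\chi(z)/\prod_j(z-y_j)$ at infinity equals
\[
\sum_j\frac{\chi(y_j)}{\prod_{i\ne j}(y_j-y_i)}.
\]
Each term has expectation zero by Step 1, because $\Delta(y)^2/\prod_{i\ne j}(y_j-y_i)$ is a polynomial of degree $N-2$ in $y_j$. On the other hand, the same coefficient of $\det(z\e-X)/\det(z\e-\tilde X)$ is $(d_1^2-d_2)/2$, where $d_k=\tr X^k-\tr\tilde X^k$. Hence $\E d_1^2=\E d_2$, that is
\begin{equation}\label{d12}
(m-\tilde m)^2-2\partial_cm-\partial_c\tilde m=\E\tr X^2-\E\tr\tilde X^2.
\end{equation}
Integration by parts in the eigenvalue densities, along the field $\sum_ix_i(1+x_i)\partial_i$, gives
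\begin{align*}
c\,(m+\E\tr X^2)&=Na+(2p+1)\,m,\\
c\,(\tilde m+\E\tr\tilde X^2)&=(N-1)(a-1)+(2p-1)\,\tilde m.
\end{align*}
We insert this in \eqref{d12} and multiply by $c^2$. With $d=c(m-\tilde m)$ we obtain
\[
d^2-(2p-1)\,d+c\tilde m-2\,\delta(cm)-\delta(c\tilde m)=c\,(N+a-1-d).
\]
By \eqref{means}, $d=p-\hf-u$, and the left side equals $u^2-\tilde h+2\delta h+\delta\tilde h$. This is \eqref{riceq}.
\end{proof}

\section{Proofs of Sec. \ref{s4}}\label{p4}

\subsection{Proof of Proposition \ref{conv}}
\begin{proof}
By the symmetry in $a,b$ we may write $p=k+\vt$ and $q=k'-\vt$, where $k,k'\to\infty$ are integers, $k+k'=N$, and $\vt=\vt_N\in[0,\hf]$ tends to $\theta$. We keep $k,k'$ and let $\vt$ vary in a closed complex disc $\Omega$ centred at $\theta$. We choose its radius at most $\frac18$ and such that $2\vt\notin\Z$ on $\partial\Omega$. The parameters $A=\ell-q+1$ and $B=\ell-p+1$ are at least $1$ at $\vt_N$. So for large $N$ they have positive real parts on $\Omega$.

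\textbf{Step 1.} We expand the Wronskian. Let
\[
\Lambda_+=\hf-q+\Z_{\ge0},\qquad\Lambda_-=\hf-p+\Z_{\ge0},\qquad
\omega(y)=\frac{c^{\,\ell+1/2+y}\;\Gamma(\ell+\hf+y)}{\Gamma(p+\hf+y)\,\Gamma(q+\hf+y)}.
\]
The expression of $\Psi$ by two series ${}_1F_1$ shows that $f=\pm\pi\tilde f/(\Gamma(A)\Gamma(B))$, where
\[
\tilde f=\frac1{\sin2\pi\vt}\Big(\sum_{y\in\Lambda_+}\omega(y)-\sum_{y\in\Lambda_-}\omega(y)\Big).
\]
The bracket vanishes when $2\vt\in\Z$. Hence $\tilde f$ and $\tilde W=\det(\delta^{i+j}\tilde f)_{0\le i,j<N}$ are holomorphic for $\log c\in\C$ and $\vt\in\Omega$. For $2\vt\notin\Z$ the Cauchy--Binet formula gives
\begin{equation}\label{CB}
\tilde W=(\sin2\pi\vt)^{-N}\sum_{S\subset\Lambda_+\cup\Lambda_-,\ |S|=N}\Delta(S)^2\prod_{y\in S}\sigma(y)\,\omega(y),
\end{equation}
where $\sigma=\pm1$ on $\Lambda_\pm$. We single out the set
\[
S_0=\{\vt-\hf-i:\ 0\le i<k'\}\cup\{-\vt-\hf-j:\ 0\le j<k\}.
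\]
Up to a factor depending only on $k,k'$, the number $\Delta(S_0)^2$ equals
\[
\prod_{i<k',\,j<k}(2\vt-i+j)^2=\pm\prod_{i<k'}\frac{\Gamma(2\vt-i+k)}{\Gamma(2\vt-i)}\prod_{j<k}\frac{\Gamma(-2\vt-j+k')}{\Gamma(-2\vt-j)}.
\]
The numerators cancel those denominators of $\prod_{S_0}\omega$ which depend on $\vt$. By the reflection formula, the contribution of $S_0$ to \eqref{CB} is therefore
\begin{equation}\label{T0}
T_0=C_{k,k'}\;c^{\,\varkappa+\vt^2-N(N-1)/2}\prod_{y\in S_0}\Gamma(\ell+\hf+y)\prod_{i=1}^{k'}\Gamma(i-2\vt)\prod_{j=1}^k\Gamma(j+2\vt),
\end{equation}
with a real constant $C_{k,k'}\ne0$. We define
\[
\tau_N=\Gamma(1-2\vt)\,\Gamma(1+2\vt)\;t^{\vt^2}\;\tilde W/T_0 .
\]
By \eqref{T0}, the quotient $T_0/(\Gamma(1-2\vt)\Gamma(1+2\vt))$ has neither zeros nor poles in $\Omega$. So $\tau_N$ is holomorphic for $\log t\in\C$ and all $\vt\in\Omega$. Lemma \ref{wron} gives $Z=Cc^\varkappa\tau_N$ at $\vt=\vt_N$.

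\textbf{Step 2.} Let $2\vt\notin\Z$. Every set $S$ in \eqref{CB} has the form $(S_0\setminus I)\cup I'$ with $I\subset S_0$, $I'\cap S_0=\emptyset$ and $|I|=|I'|$. Put
\[
\Pi(y)=\prod_{s\in S_0}(y-s)=\frac{\Gamma(p+\hf+y)\,\Gamma(q+\hf+y)}{\Gamma(\hf+y+\vt)\,\Gamma(\hf+y-\vt)}.
\]
Cauchy's determinant formula gives
\[
\frac{\Delta(S)^2}{\Delta(S_0)^2}=\det\Big(\frac1{y'-y}\Big)_{y'\in I',\,y\in I}^2\ \prod_{y'\in I'}\Pi(y')^2\prod_{y\in I}\Pi'(y)^{-2}.
\]
Consequently
\begin{equation}\label{series}
\tau_N=\Gamma(1-2\vt)\Gamma(1+2\vt)\,t^{\vt^2}\sum_{|I|=|I'|}\det\Big(\frac1{y'-y}\Big)^2\prod_{y'\in I'}P_+(y')\prod_{y\in I}P_-(y).
\end{equation}
Here, for $\sigma=\pm1$ and integers $j\ge1$,
\begin{align*}
P_+(y)&=\frac{\sigma\,t^{y}\,Q(y)}{\Gamma(j)^2\,\Gamma(j+2\sigma\vt)^2},&&y=\sigma\vt+j-\hf,\\
P_-(y)&=\frac{\pi^2}{\sin^22\pi\vt}\ \frac{\sigma\,t^{-y}\,Q(y)^{-1}}{\Gamma(j)^2\,\Gamma(j-2\sigma\vt)^2},&&y=\sigma\vt-j+\hf,
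\end{align*}
and
\[
Q(y)=\prod_{m=p,q,\ell}\frac{\Gamma(m+\hf+y)}{\Gamma(m+\hf)\,m^y}.
\]
The formula for $P_-$ gives zero when $y\notin S_0$, so all $j\ge1$ may be allowed in the sum. The parameters $k,k',\ell$ now enter only through $Q$. We define $\tau(t,\vt)$ by \eqref{series} with $Q=1$.

\textbf{Step 3.} Let $\vt\in\partial\Omega$ and let $\log t$ lie in a compact set. In $Q$ we allow $\ell$ to be replaced by any complex $\ell'$ with $|\ell'-\ell|\le\ell/2$. By Stirling's formula $Q(y)\to1$ for each $j$, uniformly in these variables.

When $j$ grows by one, each of the three factors of $Q(y)$ in $P_+$, and of $Q(y)^{-1}$ in $P_-$, is multiplied by $1+O(j/|m|)$. These two quantities are therefore bounded by $C^j\,\Gamma(j)^3$. It follows that $|P_\pm|\le C^j/\Gamma(j)$, with a constant independent of $N$.

The distances $|y'-y|$ are bounded from below. By Hadamard's inequality, a squared determinant of size $d$ in \eqref{series} is at most $(Cd)^d$. So the terms with $|I|=d$ have a majorant, independent of $N$, whose sum is at most $(Cd)^d/d!^2$. This is summable in $d$.

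By dominated convergence $\tau_N\to\tau$ uniformly. The limit does not depend on $\ell'$, so Cauchy's estimate gives $\ell\,\partial_\ell\tau_N\to0$. Now we return to $\ell'=\ell$. By Step 1 both $\tau_N$ and $\partial_\ell\tau_N$ are holomorphic in $\Omega$. The maximum principle extends $\tau$ and both limits to $\Omega$. This proves (a).

\textbf{Step 4.} Each term of the sum defining $\tau$ is a multiple of $t^{l+2v\vt}$, where $v$ and $l\ge v^2$ are integers. Here $v$ is the number of points with $\sigma=1$ in $I'$ minus their number in $I$. For $0\le\vt\le\hf$ only two terms can have an exponent smaller than $1$. One is the empty term. The other has $I=\{\vt-\hf\}$ and $I'=\{\hf-\vt\}$, and equals
\[
-\frac{\Gamma(2\vt)^2}{\Gamma(2-2\vt)^2}\;t^{1-2\vt}.
\]
The series converges absolutely for $|t|=1$ whenever $2\vt\notin\Z$, by the bounds of Step 3. This proves (b) for $0<\theta<\hf$.

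For $\theta=0$, the sum of all nonempty terms is $O(t^{1/2})$ on $\partial\Omega$. For $\theta=\hf$, the sum of all terms except the two above is $O(t^{1/2})$ on $\partial\Omega$. In both cases the retained terms, multiplied by $\Gamma(1-2\vt)\Gamma(1+2\vt)$, form a function holomorphic in $\Omega$. Its value at $\theta$ is $1$ in the first case and $-\log t-4\gamma$ in the second. The maximum principle completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{ident}}
\begin{proof}
Write $\tau=\tau(\cdot,\theta)$ and $\tau_*=\tau(\cdot,\hf-\theta)$. Put $H=\delta\log\tau$, $H_*=\delta\log\tau_*$ and $R_*=-\delta H_*$. There is a $\theta$-admissible sequence for every $\theta$, for instance $a=N+2\theta$, $b=N$ with even $N$.

\textbf{Step 1.} By \eqref{toda}, $|\tau_N|$ is a log-concave function of $\log t\in\R$. The same is true of $|\tau|$, so the set where it is positive is an interval. The function $\tau$ is analytic and, by Proposition \ref{conv}(b), positive for small $t$. Hence $\tau>0$ and $R\ge0$ for all $t>0$.

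\textbf{Step 2.} The passage from $N$ to $N\pm1$ in \eqref{toda} adds $\pm\hf$ to each of $p,q,\ell$. It produces $(\hf-\theta)$-admissible sequences and changes $t$ by a factor tending to $1$. The second difference of $\varkappa$ under this shift is $\frac32$. Thus \eqref{toda} says that $-\delta^2\log\tau_N$ is a constant multiple of $t^{1/2}\tau_{N+1}\tau_{N-1}/\tau_N^2$. Evaluation at $t=1$ shows that the constants converge. In the limit
\begin{equation}\label{Rtau}
R=\kappa\,t^{1/2}\,(\tau_*/\tau)^2,\qquad R_*=\kappa_*\,t^{1/2}\,(\tau/\tau_*)^2,
\end{equation}
with constants $\kappa,\kappa_*\ge0$.

For $0<\theta<\hf$, Proposition \ref{conv}(b) gives $R\sim k_\theta^2\,t^{1-2\theta}$ and $R_*\sim k_\theta^{-2}\,t^{2\theta}$ as $t\to0$, where $k_\theta=\Gamma(2\theta)/\Gamma(1-2\theta)$. The expansions may be differentiated because they hold for complex $\log t$. So $RR_*=t$. By continuity in $\theta$ this holds for $\theta=0$ and $\theta=\hf$ as well. In particular $\kappa>0$.

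We may thus write $R=t^{1/2}e^{\phi}$ and $R_*=t^{1/2}e^{-\phi}$, with $\phi=\log\kappa+2\log(\tau_*/\tau)$. Then
\[
\delta^2\phi=2(R-R_*)=4\,t^{1/2}\sinh\phi,\qquad\lim_{t\to0}\frac{\phi}{\log t}=2(\hf-\theta)^2-2\theta^2=\hf-2\theta.
\]
In the variable $r=8t^{1/4}$ this is the problem \eqref{sg}.

\textbf{Step 3.} The problem \eqref{sg} has only one real solution. Indeed, let $y$ be the modulus of the difference of two solutions, as a function of $x=\log r$. Wherever $y>0$ we have $y''\ge2e^{2x}\sinh(y/2)$. So $y$ is convex. Since $y=o(|x|)$ at $-\infty$, it is nondecreasing. If $y(x_0)>0$, then $y''\ge2e^{2x_0}\sinh(y/2)$ and $y'\ge0$ on $[x_0,\infty)$. This forces $y$ to blow up at a finite point, which is impossible.

By Proposition \ref{mtw} we get $\phi=\phi_\theta$. Hence $R$ is holomorphic for $\re r>0$, that is, for $|\arg t|<2\pi$. A zero of $\tau$ would be a double pole of $R$, so there is none in this region.

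\textbf{Step 4.} For $\beta=2$ we have $h=\delta\log\tau_N$. Since $t=pq\ell c$, Theorem \ref{exact} gives
\[
\ell n=-\delta^2\log\tau_N-\delta\big(\ell\,\partial_\ell\tau_N/\tau_N\big),
\]
where $\partial_\ell$ is now taken at fixed $t$. Both limits follow from Proposition \ref{conv}(a).
\end{proof}

\section{Proofs of Sec. \ref{s5}}\label{p5}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
We keep the notation of the previous proof and put $\sqrt R=t^{1/4}e^{\phi_\theta/2}$. Let
\[
\mathcal N_2=R,\qquad\mathcal N_1=R+\delta\sqrt R .
\]
Since $\delta=\frac r4\partial_r$, we have $\mathcal N_\beta=t^{1/2}M_{\beta,\theta}(8t^{1/4})$. We claim that the analytic continuation of $\ell n$ satisfies
\begin{equation}\label{claim}
\ell n\to\mathcal N_\beta\qquad\text{locally uniformly in }|\arg t|<2\pi.
\end{equation}
For $\beta=2$ this is Theorem \ref{ident}. In Steps 1--3 we prove it for $\beta=1$.

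\textbf{Step 1.} We solve the limiting Riccati equation. Put $g=\delta\log R$. From \eqref{Rtau} and $RR_*=t$ we get
\[
g=\hf+2(H_*-H),\qquad\delta g=2(R-R_*),\qquad\delta R_*=(1-g)R_*.
\]
It follows that
\[
H_*=\tfrac14g^2-R-R_* .
\]
Indeed, both sides have derivative $-R_*$, and both tend to $(\hf-\theta)^2$ as $t\to0$ by Proposition \ref{conv}(b). With these identities, the substitution $u=-g/2+v\sqrt R$ turns the equation
\begin{equation}\label{limric}
2\,\delta u+u^2=H_*+3R_*
\end{equation}
into $2\,\delta v=\sqrt R\,(1-v^2)$. A related quadrature for Painlev\'e III appears in \cite{BS}.

By \eqref{large}, $\sqrt R\sim t^{1/4}$ as $t\to\infty$. So a solution with $v<-1$ blows up at a finite $t$, and a solution with $v>-1$ tends to $1$. Hence
\[
u_\infty=-g/2-\sqrt R
\]
is the only solution of \eqref{limric} on $(0,\infty)$ which satisfies $u\le-g/2$.

\textbf{Step 2.} Let $u_N$ be the function $u$ of Lemma \ref{ric}. The parameters of $\tilde h$ are $(p-\hf,q-\hf,\ell-\hf)$, and those of $h^+$ are $(p,q-1,\ell)$. They form admissible sequences for $\hf-\theta$ and $\theta$, respectively. By Theorem \ref{ident}, $\tilde h\to H_*$ and $h^+\to H$. Also $c\,(p+q+\ell)\to0$ at fixed $t$. So the coefficients of \eqref{riceq} converge locally uniformly to those of \eqref{limric}. Moreover,
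\[
u_N<h^+-\tilde h-\tfrac14\longrightarrow H-H_*-\tfrac14=-g/2 .
\]

The functions $u_N$ are locally bounded from below too. For if $u_N(t_0)$ were sufficiently negative, then \eqref{riceq} would give $\delta u_N\le-u_N^2/4$ on $[t_0,2t_0]$. Then $u_N$ would blow up in this interval, although it is finite for all $t>0$.

By the Arzel\`a--Ascoli theorem, every subsequence of $(u_N)$ has a further subsequence which converges locally uniformly to a solution of \eqref{limric} with $u\le-g/2$. By Step 1, $u_N\to u_\infty$.

\textbf{Step 3.} Let $\tilde n=-\partial_\ell\tilde h$. This is the function $n$ of the complex chain with parameters $(N-1,a-1,b-1)$, so $\ell\tilde n\to R_*$. Put
\[
y_N=\ell\,(n-\tilde n)=-\ell\,\partial_\ell u_N,
\]
with the derivative at fixed $c$. Differentiating \eqref{riceq} in $\ell$ we obtain
\begin{equation}\label{lin}
2\,\delta y_N+(2u_N-c)\,y_N=\ell\tilde n-3\,\delta(\ell\tilde n)-c\ell .
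\end{equation}
The coefficients converge to those of the equation
\[
2\,\delta y+2u_\infty y=R_*-3\,\delta R_* .
\]
Applying $\delta$ to \eqref{limric} shows that $y=-\delta u_\infty$ is a solution, and it is $O(t)$ at infinity. The solutions of the homogeneous equation are the multiples of $\sqrt R\,\exp\int\sqrt R\;dt/t$. This function grows faster than any power of $t$.

Let $\lambda_N>0$ be the value of $\ell n$ at $t=1$. By \eqref{hn} the function $n/c$ decreases, so
\[
0\le\ell n\le\lambda_N\,t\qquad\text{for }t\ge1 .
\]
Suppose that $\lambda_N\to\infty$ along a subsequence. Then $y_N/\lambda_N$ converges to the homogeneous solution with value $1$ at $t=1$. This solution would be at most $t$ for $t\ge1$, a contradiction. Thus $(\lambda_N)$ is bounded. Every limit point of $(y_N)$ solves the limiting equation and is $O(t)$ at infinity, so it equals $-\delta u_\infty$. Therefore, for $t>0$,
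\[
\ell n\to R_*-\delta u_\infty=R_*+\hf\,\delta g+\delta\sqrt R=\mathcal N_1 .
\]

Finally, take a compact rectangle in the strip $|\im\log t|<2\pi$ which contains $\log t=0$. On it $\tilde h$ and $\ell\tilde n$ are holomorphic for large $N$ and converge uniformly, and $u_\infty$ is holomorphic. We apply continuous dependence of solutions on the data, first to \eqref{riceq} and then to \eqref{lin}. It shows that $u_N$ and $y_N$ continue to the rectangle for large $N$ and converge there uniformly. This proves \eqref{claim}.

\textbf{Step 4.} Let $\beta\in\{1,2\}$. The point $\eps z$ corresponds to $t=-z^2$, with $t^{1/2}=-iz$. The identity $n=N\eps z\,G_\mu(\eps z)$ reads
\[
\frac{i}{\pi\varrho_0}\,G_\mu(\eps z)=\frac{\ell n}{t^{1/2}}.
\]
The upper half-plane corresponds to $|\arg t|<\pi$, so (1) follows from \eqref{claim}. The two real half-lines correspond to $\arg t=\mp\pi$, and they lie inside the region in \eqref{claim}. So (2) follows by the Stieltjes inversion formula.

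The measure $\mu(\eps\,\cdot)/(\eps\varrho_0)$ has the Cauchy transform $G_\mu(\eps z)/\varrho_0$. By (1), these measures converge vaguely to the representing measure of the Herglotz function $i\pi M_{\beta,\theta}(8\sqrt{-iz})$. That measure has the density $D_{\beta,\theta}$ outside zero. Its mass at zero is $\pi\lim_{t\downarrow0}\mathcal N_\beta(t)$, which vanishes by Proposition \ref{conv}(b). This gives (3).
\end{proof}

\subsection{Proof of Proposition \ref{shape}}
\begin{proof}
For $s>0$ we have $D_{\beta,\theta}(s)=-s^{-1}\im\mathcal N_\beta(s^2e^{-i\pi})$. Put $\mathcal L=\log t+4\gamma$. Proposition \ref{conv}(b) and the identity $RR_*=t$ show that, as $t\to0$ with bounded argument,
\[
\sqrt R=\big(1+O(|t|^\alpha)\big)\times
\begin{cases}
-t^{1/2}\mathcal L,&\theta=0,\\
k_\theta\,t^{1/2-\theta},&0<\theta<\hf,\\
-1/\mathcal L,&\theta=\hf,
\end{cases}
\]
for some $\alpha=\alpha(\theta)>0$. By Cauchy's estimate we may apply $\delta$ to these expansions. The table follows on substituting $\log t=2\log s-i\pi$ in $R$ and in $R+\delta\sqrt R$. The formulas for $s\to\infty$ follow from \eqref{large}.
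\end{proof}

\end{document}
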